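# Global Integration of Prox-Regular Functions: the Critical Sobolev Exponent

Claude

*Autonomous unpublished manuscript*

We ask when two continuous functions on $\mathbb R^n$, prox-regular at every point for every subgradient and having the same limiting subdifferential, must differ by a constant. Within $W^{1,p}_{\rm loc}$ this is so if and only if $n\le 2$ or $p>n-1$. For $n\ge3$ and $p=n-1$, any two continuous Sobolev functions can be approximated on a bounded set by such a pair, simultaneously in the uniform norm, in the Sobolev norm and in the sense of Lusin. We also show, with no Sobolev assumption, that a locally Lipschitz difference of such a pair is constant in finite dimensions, and that this fails in every infinite-dimensional Hilbert space.

*Keywords:* Prox-regular functions, integration of subgradients, subdifferential determination, Sobolev functions, Lusin approximation, slope.

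*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 46E35, 26B05.

## 1. Introduction and main results

The integration problem of nonsmooth analysis asks for conditions under which $\partial f=\partial g$ forces $f-g$ to be constant. The conclusion holds for proper l.s.c. convex functions [14] and for essentially smooth Lipschitz functions [4]. It fails for general Lipschitz functions; see [1], [5].

Beyond the Lipschitz setting, Poliquin [12] proved it locally for primal-lower-nice functions. His theorem was carried to Hilbert spaces in [17], [2], and recently to Banach spaces by Ivanov, Konstantinov and Zlateva [9]. Other results cover certain directionally Lipschitz functions [19], and functions assumed to be suitably regular at almost every point of line segments; see Thibault and Zagrodny [18] and Lassonde [10].

We are concerned with the prox-regular functions of Poliquin and Rockafellar [13]. Let $X$ be a real Hilbert space and let $f:X\to\mathbb R$ be continuous. We write $\hat\partial f$ for the Fréchet subdifferential. The limiting subdifferential $\partial f(x)$ consists of the weak limits of sequences $v_k\in\hat\partial f(x_k)$ with $x_k\to x$; proximal subgradients give the same limits. We call $f$ *prox-regular* if for every $(\bar x,\bar v)\in\operatorname{gph}\partial f$ there are $\varepsilon>0$ and $\sigma\ge0$ such that
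$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac\sigma2|x'-x|^2 \tag{1}$$
whenever $v\in\partial f(x)$ and $|x-\bar x|,\ |x'-\bar x|,\ |v-\bar v|<\varepsilon$. In that case $\partial f=\hat\partial f$. As usual, nothing is required at points with no subgradient.

For such functions the local integration theorem of Boralugoda and Poliquin reads as follows.

**Theorem 1.1 ([3], Theorem 1.2).** *Let $f_1,f_2:X\to\mathbb R$ be continuous and prox-regular with $\partial f_1=\partial f_2$. Then $(x,v)\mapsto f_2(x)-f_1(x)$ is locally constant on $\operatorname{gph}\partial f_1$.*

In the examples of [3] the local constants disagree because one of the functions jumps. Continuity alone does not repair this. To give an example, define the *slope* of a map $u=(u_1,\dots,u_k)$ by
$$\operatorname{sl}u(x):=\limsup_{y\to x}\ \min_i\frac{u_i(x)-u_i(y)}{|x-y|}.$$
For a smooth scalar function this is $|\nabla u(x)|$. The following observation is immediate from the definitions.

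$(*)$ *Suppose $f$ is continuous, $f$ is $C^\infty$ on an open set $O$, $\operatorname{sl}f=+\infty$ off $O$, and $|\nabla f(x_k)|\to\infty$ whenever $x_k\in O$ converge to a point outside $O$. Then $\partial f=\{\nabla f\}$ on $O$, $\partial f=\emptyset$ off $O$, and $f$ is prox-regular.*

**Example 1.2 (a singular difference).** Let $K$ be the ternary Cantor set and $c$ the Cantor function, extended by constants to $\mathbb R$. Given $p<\infty$, the function $f(t)=\int_0^t\operatorname{dist}(\tau,K)^{-\alpha}d\tau$ lies in $W^{1,p}_{\rm loc}(\mathbb R)$ for small $\alpha>0$. Both $f$ and $f+c$ satisfy $(*)$ with $O=\mathbb R\setminus K$. They are therefore prox-regular with the same subdifferential.

Jumps and Cantor functions are both singular parts of a distributional derivative. Are singular parts the only obstruction? That is, does local integration become global for continuous Sobolev functions? We have not found this question in the literature. The answer depends on the exponent.

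**Theorem 1.3.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous, prox-regular and in $W^{1,p}_{\rm loc}$, where $p\ge1$ if $n\le2$ and $p>n-1$ if $n\ge3$. Then $f$ is lower-$C^2$ on an open set of full measure. If $g\in W^{1,1}_{\rm loc}(\mathbb R^n)$ is continuous and $\partial g(x)\subset\partial f(x)$ for all $x$, then $g-f$ is constant.*

Here lower-$C^2$ means that, near each point, $f+\frac\sigma2|\cdot|^2$ is convex for some $\sigma$. No prox-regularity is required of $g$. By Example 1.2, its Sobolev regularity cannot be weakened to locally bounded variation.

Our main result shows that at $p=n-1$ pairs with a common subdifferential are dense among all pairs.

**Theorem 1.4.** *Let $n\ge3$, let $\varphi_1,\varphi_2\in W^{1,n-1}_{\rm loc}(\mathbb R^n)$ be continuous, let $Q$ be a bounded open set and let $\varepsilon>0$. There are continuous prox-regular functions $f_1,f_2\in W^{1,n-1}_{\rm loc}(\mathbb R^n)$ with $\partial f_1=\partial f_2$ on $\mathbb R^n$ such that, for $i=1,2$,*
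$$\sup_Q|f_i-\varphi_i|<\varepsilon,\qquad \|\nabla f_i-\nabla\varphi_i\|_{L^{n-1}(Q)}<\varepsilon,\qquad |\{x\in Q: f_i(x)\ne\varphi_i(x)\}|<\varepsilon .$$
*Moreover, both functions are $C^\infty$ on a dense open set $O$ with $|O\cap Q|<\varepsilon$, and they have no subgradients outside $O$.*

Taking $\varphi_1=0$, $\varphi_2(x)=x_1$ and $\varepsilon$ small gives the exact threshold.

**Corollary 1.5.** *Let $1\le p\le\infty$. In the class of continuous prox-regular functions in $W^{1,p}_{\rm loc}(\mathbb R^n)$, the subdifferential determines the function up to a constant if and only if $n\le2$ or $p>n-1$.*

The counterexamples in [1] and [5] rely on large subdifferentials. In Theorem 1.4 every subgradient is an ordinary gradient, and the common subdifferential graph is a closed $C^\infty$ submanifold of $\mathbb R^{2n}$. An empty subdifferential on a set of positive measure is unavoidable in a Sobolev counterexample, since at almost every point a common Fréchet subgradient must equal both weak gradients.

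The exponent $n-1$ is familiar from the differentiability theory of Sobolev mappings and of monotone Sobolev functions; see Goffman and Ziemer [8] and Onninen [11]. We borrow two classical ideas from that subject: the Sobolev embedding on spheres, and the fact that curves have zero $(n-1)$-capacity when $n\ge3$.

In Theorem 1.4 the difference $f_2-f_1$ can agree with a given smooth function on most of $Q$. Nevertheless it is never locally Lipschitz unless it is constant.

**Theorem 1.6.** *Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be continuous and prox-regular with $\partial f_1=\partial f_2$. If $f_2-f_1$ is locally Lipschitz, then it is constant.*

Unlike Theorem 1.1, this result does not extend to Hilbert spaces.

**Example 1.7 (necessity of finite dimension).** Let $X=\mathbb R\times X_0$, where $X_0$ contains an orthonormal sequence $(e_k)$. Form a Cantor set $K\subset[0,1]$ of measure $1/2$ by removing, at step $m$, a middle interval of length $4^{-m}$ from each remaining interval. List the removed intervals as $I_k=(c_k-\ell_k,c_k+\ell_k)$. For $t\in I_k$ put
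$$f(t,z)=-\sqrt{1-u^2}\,\big(\ell_k^{1/4}+|\zeta|^{1/2}\big),\qquad u=\frac{t-c_k}{\ell_k},\quad \zeta=\langle e_k,z\rangle .$$
For all other $t$ put $f(t,z)=-\operatorname{dist}(t,[0,1])^{1/2}$. Along a convergent sequence $(t_j,z_j)$ with $t_j\in I_{k_j}$ and $k_j\to\infty$, both $\ell_{k_j}$ and $\langle e_{k_j},z_j\rangle$ tend to $0$. It follows that $f$ is continuous.

Let $O$ consist of the points with $t\notin[0,1]$, together with those with $t\in I_k$ and $\zeta\neq0$ for some $k$. Then $f$ is smooth on $O$. Its slope is clearly infinite where $t\in I_k$ and $\zeta=0$. It is also infinite where $t\in K$, because for each $m$ there is a centre $c_k$ with $|t-c_k|\le2^{-m}$ and $\ell_k=4^{-m}/2$.

At points of $O$ with $t\in I_k$,
$$|\nabla f|\ge\max\Big\{\frac{|u|\,\ell_k^{-3/4}}{\sqrt{1-u^2}},\ \frac{\sqrt{1-u^2}}{2|\zeta|^{1/2}}\Big\}.$$
This tends to infinity along any sequence converging to a point outside $O$, whether $k$ stays fixed or tends to infinity. The gradient also blows up as $t$ approaches $[0,1]$ from outside. Thus $(*)$ applies to $f$.

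The function $h(t,z)=|K\cap(-\infty,t]|$ is nonconstant, $1$-Lipschitz and locally constant on $O$. Hence $(*)$ applies to $f+h$ as well, and $\partial(f+h)=\partial f$.

## 2. Proofs of the integration results

We use three standard facts about a continuous $f:\mathbb R^n\to\mathbb R$; see [16], Chapters 8–10.

* The graph of $\partial f$ is closed.
* If $\partial f$ is locally bounded on an open set, then $f$ is locally Lipschitz there.
* If $f+q$ has a local minimum at $y$ and $q$ is $\mu$-Lipschitz near $y$, then $\partial f(y)$ contains a vector of norm at most $\mu$.

**Lemma 2.1.** *Let $f\in W^{1,p}_{\rm loc}(\mathbb R^n)$ be continuous, with $p$ as in Theorem 1.3, and let $\nabla f$ be its weak gradient. Then $\hat\partial f(x)\subset\{\nabla f(x)\}\subset\partial f(x)$ for almost every $x$.*

**Proof.** Put $u(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. For almost every $x$ there are radii $r_k\downarrow0$ with
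$$\max_{|y-x|=r_k}|u(y)|=o(r_k). \tag{2}$$
This is classical (compare [8]), and we recall the argument. For $n=1$, $f$ is differentiable almost everywhere. For $n\ge2$ we may lower $p$ so that $p<n$. By $L^p$-differentiability ([7], Section 6.1) and the Lebesgue point theorem for $\nabla f$, at almost every $x$ the functions $z\mapsto u(x+rz)/r$ tend to $0$ in $W^{1,p}(\{|z|<2\})$ as $r\downarrow0$. By Fubini's theorem, their $W^{1,p}$ norms on suitable spheres of radii in $(1,2)$ tend to $0$. On these spheres $W^{1,p}$ embeds in $L^\infty$, because either $p>n-1$ or the sphere is a circle. Since $u$ is continuous, (2) follows.

If $v\in\hat\partial f(x)$, then (2) gives $\langle v-\nabla f(x),y-x\rangle\le o(r_k)$ for $|y-x|=r_k$. Hence $v=\nabla f(x)$.

Now let $\mu>0$. The function $u+\mu|\cdot-x|$ vanishes at $x$ and, for large $k$, is positive on the sphere of radius $r_k$. It therefore has a local minimizer $y_k$ inside that sphere, and $\partial f(y_k)$ contains a vector within $\mu$ of $\nabla f(x)$. Let $k\to\infty$ and then $\mu\to0$. Closedness of the graph gives $\nabla f(x)\in\partial f(x)$. $\square$

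The convex minorant in the next proof is a standard device in the theory of variational convexity; see [15].

**Lemma 2.2.** *If $f:\mathbb R^n\to\mathbb R$ is continuous and prox-regular and $\partial f(\bar x)=\{\bar v\}$, then $f$ is lower-$C^2$ near $\bar x$.*

**Proof.** We may assume $\bar x=0$, $\bar v=0$ and $f(0)=0$. Let $u=f+\frac\sigma2|\cdot|^2$ with $\sigma$ from (1). For a small closed ball $B$ about $0$, put $\Gamma=\operatorname{gph}\partial u\cap(B\times B)$. Then (1) gives
$$u(x')\ge u(x)+\langle w,x'-x\rangle\qquad\text{for }(x,w)\in\Gamma,\ x'\in B.$$
In particular $u\ge0$ on $B$. Let $c(x')$ be the supremum of the right side over $\Gamma$. Then $c$ is a finite convex function and $c\le u$ on $B$. For $(x,w)\in\Gamma$ we have $c(x)=u(x)$ and $w\in\partial c(x)$. Consequently $\partial c(0)\subset\hat\partial u(0)=\{0\}$.

Take $y$ near $0$ and $w\in\partial c(y)$, and put $z=y+w$. By upper semicontinuity of $\partial c$, $z\to0$ as $y\to0$. Let $x$ minimize $u+\frac12|\cdot-z|^2$ over $B$. Comparison with the point $0$ gives $|x-z|\le|z|$. So, for $y$ small, $x$ is interior to $B$ and $(x,z-x)\in\Gamma$. Now $z-x\in\partial c(x)$ and $z-y\in\partial c(y)$, and monotonicity forces $x=y$. Hence $u(y)=c(y)$ for all $y$ near $0$. $\square$

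**Proof of Theorem 1.3.** Since $\partial f=\hat\partial f$, Lemma 2.1 gives $\partial f(x)=\{\nabla f(x)\}$ almost everywhere. By Lemma 2.2, $f$ is lower-$C^2$ on an open set $\Omega$ of full measure.

On $\Omega$ the mapping $\partial f$ is locally bounded. So is $\partial g$, and hence $g$ is locally Lipschitz on $\Omega$. At almost every $x\in\Omega$, $g$ is differentiable and $\nabla g(x)\in\partial g(x)\subset\{\nabla f(x)\}$. Thus the continuous function $g-f\in W^{1,1}_{\rm loc}(\mathbb R^n)$ has zero weak gradient, and it is constant. $\square$

The next proof reduces the problem to the values of the difference at critical points. In this it resembles the slope comparison principle of Daniilidis and Salas [6], which however requires finite slopes.

**Proof of Theorem 1.6.** Put $h=f_2-f_1$.

**Claim.** If $\partial f_1(y)\neq\emptyset$, $\mu\notin[0,1]$ and $w\in\hat\partial(f_1+\mu h)(y)$, then $w\in\partial f_1(y)$.

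*Proof of the Claim.* If $\mu>1$, then $f_2=(1-\tau)f_1+\tau(f_1+\mu h)$ with $\tau=1/\mu$. If $\mu<0$, then $f_1=(1-\tau)f_2+\tau(f_1+\mu h)$ with $\tau=1/(1-\mu)$. In both cases $0<\tau<1$, and the nonempty closed set $\hat\partial f_1(y)=\hat\partial f_2(y)$ is invariant under $v\mapsto(1-\tau)v+\tau w$. It therefore contains the fixed point $w$ of this contraction.

It suffices to show that $h$ is constant near an arbitrary point $x_0$. Let $B$ be the closed unit ball about $x_0$. Choose $q=k|\cdot-x_0|^2$ with $k$ so large that $u:=f_1+q$ exceeds $u(x_0)+1$ on the boundary of $B$. Put
$$\Sigma=\{y\in B:-\nabla q(y)\in\partial f_1(y)\}.$$
By Theorem 1.1 and separability, $h(\operatorname{dom}\partial f_1)$ is countable. By Theorem 1.1 and compactness of $\{(y,-\nabla q(y)):y\in\Sigma\}$, the set $h(\Sigma)$ is finite.

Let $B'\subset B$ be a ball about $x_0$ on which $u<u(x_0)+1$, and suppose $h$ is not constant on $B'$. Then $h(B')$ is uncountable, so there is $z\in B'$ with $c:=h(z)\notin h(\operatorname{dom}\partial f_1)$.

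For $\mu>1$ let $y_\mu$ minimize $u+\mu|h-c|$ over $B$. The minimum is at most $u(z)$, so $y_\mu$ is interior to $B$ and
$$|h(y_\mu)-c|\le\big(u(z)-\min_Bu\big)/\mu .$$
As $q+\mu|h-c|$ is locally Lipschitz, $\partial f_1(y_\mu)\ne\emptyset$. Hence $h(y_\mu)\ne c$, and so $-\nabla q(y_\mu)\in\hat\partial(f_1\pm\mu h)(y_\mu)$ for one choice of sign. The Claim gives $y_\mu\in\Sigma$. Letting $\mu\to\infty$, we find that $c$ belongs to the finite set $h(\Sigma)$. This contradicts the choice of $c$. $\square$

## 3. Proof of the approximation result

In this section $n\ge3$ and $p=n-1$. Multiply $\varphi=(\varphi_1,\varphi_2)$ by a smooth cutoff equal to $1$ on $Q$, and extend it periodically with a large period. It then suffices to work on a flat torus $M$.

Inequalities and minima of $\mathbb R^2$-valued maps are taken componentwise, and norms are maxima over the two components. A scalar added to such a map is added to both components. We shall use repeatedly that
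$$u\le w\text{ near }x,\quad u(x)=w(x)\quad\Longrightarrow\quad\operatorname{sl}u(x)\ge\operatorname{sl}w(x). \tag{3}$$

We lower $\varphi$ in successive families of thin tubes. Each family follows curves along which both components of an auxiliary map descend towards the earlier tubes. The first lemma supplies the cross-section of the tubes, and is where the value of the exponent matters.

**Lemma 3.1.** *Let $C,L>0$. For small $s>0$ there are locally absolutely continuous nondecreasing functions $W=W_s:[0,\infty)\to[0,\infty)$ with the following properties.*

* *$W$ vanishes near $0$ and is $C^\infty$ on $[0,s)$.*
* *$W'(r)\to\infty$ as $r\to s$, and $W'\ge C$ almost everywhere on $(s,\infty)$.*
* *$W\ge L$ on $[\sqrt s,\infty)$.*
* *As $s\to0$, both $W(2s)$ and $\int_0^{2\sqrt s}W'(r)^p\,r^{n-2}dr$ tend to $0$.*

**Proof.** Fix a continuous $\theta:[0,\infty)\to[0,\infty]$ in $L^p_{\rm loc}$ which vanishes near $0$, is smooth on $[0,1)$, is infinite exactly at $1$, is at least $1$ on $[1,\infty)$, and equals $1$ on $[2,\infty)$. Put $\Lambda=\log(1/(2\sqrt s))$, and define $W$ by $W(0)=0$ and
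$$W'(r)=C\,\theta(r/s)+\frac{L}{\Lambda r}\,\mathbf 1_{(2s,\sqrt s)}(r).$$
The second term has integral $L$, and $W(2s)=O(s)$. The $p$-th powers of the two terms have weighted integrals $O(s^{(n-1)/2})$ and $L^p\Lambda^{1-p}$. Both tend to $0$, since $p\ge2$. $\square$

**Definition 3.2.** A *stage of level $\rho$* is a triple $(F,G,O)$, where $F,G:M\to\mathbb R^2$ are continuous and $O\subset M$ is open, such that:

(a) $F\in W^{1,p}$, $F$ is $C^\infty$ on $O$, and $G\le F$;

(b) on a neighborhood of $\overline O$, $G=F$ and $F_1-F_2$ is locally constant;

(c) for every $R$, $\operatorname{sl}F_1>R$ on some neighborhood of the boundary of $O$;

(d) $\operatorname{sl}G>\rho$ on $M\setminus O$.

The map $F$ carries the Sobolev estimates and $G$ carries the slope estimates. The two will have the same uniform limit.

**Proposition 3.3.** *For all $\rho,\varepsilon>0$ there are a stage $(F,G,O)$ of level $\rho$ and an open set $U\supset O$ such that $F=\varphi$ off $U$, and $|U|$, $\|F-\varphi\|_\infty$, $\|F-G\|_\infty$ and $\|\nabla F-\nabla\varphi\|_p$ are all at most $\varepsilon$.*

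**Proof.** Let $\kappa=\varepsilon/5$. Choose a smooth $P$ with $\varphi\le P\le\varphi+\kappa/4$, and a constant $C>\rho+\|\nabla P\|_\infty$. Choose a finite set $N$ with $r:=\operatorname{dist}(\cdot,N)<\kappa/(4C)$ on $M$. Then $A:=P-\kappa+Cr$ satisfies $\varphi-\kappa\le A<\varphi$.

Take $W$ from Lemma 3.1 with $L=5\kappa$. For small $s$, the set $U=\{r<2\sqrt s\}$ is a union of disjoint balls. On the ball about $z\in N$ put $T=\varphi(z)-4\kappa+W(r)$, and put $T=+\infty$ off $U$. For small $s$ we have $T>\varphi-5\kappa$ everywhere, $T>\varphi$ where $r\ge\sqrt s$, and $T<A$ where $r\le2s$.

Set $F=\min(\varphi,T)$, $G=\min(A,T)$ and $O=\{r<s\}$. Both maps are continuous and equal $T$ where $r\le 2s$, and $F-\kappa\le G\le F$. Properties (a)–(c) and the remaining estimates follow from Lemma 3.1 for small $s$. At a point with $r\ge s$, moving towards a nearest point of $N$ lowers $A$, and $T$ if it is finite, at a rate greater than $\rho$. By (3) this gives (d). $\square$

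**Proposition 3.4.** *Let $(F,G,O)$ be a stage of level $\rho\ge4$, let $\rho'\ge\rho$ and let $\varepsilon>0$. There are a stage $(F',G',O')$ of level $\rho'$ and an open set $U$ disjoint from $O$ such that:*

(i) *$O\subset O'\subset O\cup U$, and $F'=F$ off $U$;*

(ii) *$|\nabla F_i'|\ge\rho/4$ on $O'\setminus O$ for $i=1,2$;*

(iii) *$|U|$, $\|F'-G'\|_\infty$ and $\|\nabla F'-\nabla F\|_p$ are at most $\varepsilon$, and $\|F'-F\|_\infty\le\|F-G\|_\infty+\varepsilon$.*

**Proof.** Put $R=3\rho'$. By (b) and (c) there is an open set $V\supset\overline O$ on which $G=F$ and $F_1-F_2$ is locally constant, and such that
$$\operatorname{sl}F>R+1\quad\text{on }V\setminus O. \tag{4}$$
Choose a smooth $\psi:M\to[-1,1]$ with $\psi=-1$ near $\overline O$ and $Y:=\overline{\{\psi<1\}}\subset V$. Choose $\kappa\in(0,\varepsilon/5)$ with $3\kappa\|\nabla\psi\|_\infty<1$, and put
$$H=G-\kappa(3\psi+1),\qquad Z=\{\psi\ge-1/2\}.$$
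Then $\operatorname{sl}H>\rho-1$ on $Z$, and $\operatorname{sl}H>R$ on $Z\cap Y$.

Mollifying $F$ at a small scale and adding $\kappa/8$, we obtain a smooth $P$ with
$$F\le P\le F+\kappa/4\ \text{ on }M,\qquad P_1-P_2=F_1-F_2\ \text{ on }Y. \tag{5}$$
Fix $C>\rho'+1+\|\nabla P\|_\infty$.

**Claim 1.** There are finitely many disjoint smooth embedded arcs $\gamma:[0,\ell]\to M\setminus\overline O$, parametrized by length and straight near their ends, with the following properties. Their union $N$ satisfies $\operatorname{dist}(\cdot,N)<\kappa/(4C)$ on $Z$. Each arc has $\psi(\gamma(\ell))<-1/2$. Each parameter interval is divided into finitely many intervals $I=[t',t'']$, on which $H\circ\gamma$ oscillates by less than $\kappa/4$, and each $I$ is assigned one of two types:

* *slow:* $\psi>3/4$ on $\gamma(I)$, and $H(\gamma(t'))-H(\gamma(t''))>(\rho-1)|I|$;
* *fast:* $\gamma(I)\subset V$, and $H(\gamma(t'))-H(\gamma(t''))>R|I|$.

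*Proof of Claim 1.* By the slope bounds on $H$, every point of $Z\cap Y$ is the initial point of a short segment of fast type. Every point of $Z\setminus Y$ has $\psi=1$, and so is the initial point of a short segment of slow type. We take the segments so short that they avoid $\overline O$ and satisfy the oscillation bound.

All these conditions persist when the initial point is moved slightly. By compactness there is $c>0$ such that every point of $Z$ begins such a segment along which $H_1$ drops by at least $c$.

Choose a finite subset of $Z$ whose distance from every point of $Z$ is less than $\kappa/(4C)$. From each of its points, follow successive segments until an endpoint leaves $Z$. This takes finitely many steps, because $H_1$ is bounded.

Since $n\ge3$, an arbitrarily small generic perturbation of the vertices makes the resulting polygonal paths simple and pairwise disjoint. Now round their corners in small disjoint balls. All the required conditions are strict, so they survive both operations. This proves Claim 1.

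*Profiles along the arcs.* For each arc we define a continuous map $a=(a_1,a_2)$ which equals $H\circ\gamma$ at the division points. On fast intervals, let $a$ be affine.

On a slow interval $I$, choose an open interval $J$ with $\overline J\subset\operatorname{int}I$, and a continuous function $\lambda:I\to[\rho/2,\infty]$ in $L^p$, such that

* $\lambda$ is smooth on $J$ and infinite exactly at the endpoints of $J$;
* $\lambda\ge R$ on $I\setminus J$;
* $\int_I\lambda<(\rho-1)|I|$.

This is possible because $\rho/2<\rho-1$ and $I\setminus J$ may be arbitrarily short. Take a nondegenerate closed interval $E\subset I\setminus\overline J$, and set $a_i'=-\lambda-c_i\mathbf 1_E$ on $I$. The constants $c_i$ are determined by the prescribed endpoint values, and they are positive by Claim 1.

Outside $[0,\ell]$ put $a_i'=-R$. Then each $a_i$ is decreasing and belongs to $W^{1,p}_{\rm loc}$, and $a_i'\le-R$ almost everywhere outside the intervals $J$. Also $|a-H\circ\gamma|<\kappa/4$ on $[0,\ell]$. On a fast interval $I$, the difference $a_1-a_2$ equals the constant value of $F_1-F_2$ on $\gamma(I)$.

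*Tubes.* Put $r=\operatorname{dist}(\cdot,N)$ and $U=\{r<2\sqrt s\}$, and prolong each arc slightly by straight segments. For small $s$, $U$ is a union of disjoint tubes, one about each arc, and $\overline U\cap\overline O=\emptyset$. On each tube let $t(x)$ be the parameter of the nearest point of the prolonged arc. The function $t$ is smooth, $\nabla t$ is parallel to $\gamma'(t)$, and $1/2\le|\nabla t|\le2$. Where $t\le\ell$,
$$r^2=|x-\gamma(t)|^2+\min(t,0)^2 .$$
This yields two unit-speed motions, which we use for short times only.

* **Inward motion.** From a point with $r>0$, move straight towards a nearest point of $N$. Then $r$ decreases at rate $1$. If the point lies in $U$ and $t<\ell$, then $t$ does not decrease.
* **Forward motion.** From a point of $U$ with $t<\ell$, follow $\nabla t/|\nabla t|$. Then $t$ increases at rate at least $1/2$. The distance $|x-\gamma(t)|$ stays constant, so $r$ does not increase.

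Take $W$ from Lemma 3.1 with the constant $C$ and with $L=\|F-G\|_\infty+5\kappa$. Define
$$T=a(t)+W(r)\ \text{ on }U,\qquad T=+\infty\ \text{ off }U,\qquad A=P-\kappa\psi+Cr,$$
$$F'=\min(F,T),\qquad G'=\min(F,T,A).$$
Let $O'$ be the union of $O$ and the cylinders $\{t\in J,\ r<s\}$, one for each slow interval.

We count parameters $t<0$ with the first interval of their arc, and parameters $t>\ell$ with the last. By continuity, and since $W(2s)\to0$, the following hold for small $s$:
$$T>H-\kappa/2\ \text{ on }U,\qquad T<H+\kappa/2\ \text{ where }r\le2s; \tag{6}$$
$$\psi>3/4\ \text{ where }t\text{ is in a slow interval},\qquad T_1-T_2=F_1-F_2\ \text{ where }t\text{ is in a fast interval}. \tag{7}$$
Also $\psi<-1/2$ where $t\ge\ell$, so that $H>F+\kappa/2$ there. From this, (5), (6) and the choice of $L$ we obtain
$$T>F\quad\text{where }r\ge\sqrt s\text{ or }t\ge\ell, \tag{8}$$
$$T<F-\kappa\psi\le\min(F,A)\quad\text{where }r\le2s\text{ and }\psi\ge0. \tag{9}$$
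Finally, (5) and the bound $Cr<\kappa/4$ on $Z$ give
$$A>F\ \text{ where }\psi<0,\qquad A<F\ \text{ where }\psi>1/2. \tag{10}$$

**Claim 2.** For small $s$, the triple $(F',G',O')$ satisfies (a)–(c) and (i)–(iii).

*Proof of Claim 2.* Property (i) is clear, and by (8) the maps $F'$ and $G'$ are continuous. Since $A\ge F-\kappa$, we have $F'-\kappa\le G'\le F'$. By (6), $0\le F-F'\le\|F-G\|_\infty+5\kappa$.

Integration in tubular coordinates gives
$$\int_U|\nabla T_i|^p\le\mathrm{const}\cdot\Big(s^{(n-1)/2}\sum_\gamma\int_{-1}^{\ell+1}|a_i'|^p+\int_0^{2\sqrt s}W'(r)^p\,r^{n-2}dr\Big),$$
with a constant independent of $s$. The right side tends to $0$ with $s$, and so do $|U|$ and $\int_U|\nabla F_i|^p$. Hence $F'\in W^{1,p}$, and (iii) holds for small $s$.

Near $\overline O$ we have $F'=G'=F$, by (10). Near each closed cylinder we have $F'=G'=T$, by (7) and (9). There $T_1-T_2$ is constant, because $E\cap\overline J=\emptyset$. On the open cylinder $T$ is smooth, and the forward motion shows that $|\nabla T_i|\ge\lambda/2\ge\rho/4$. This proves (a), (b) and (ii).

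Close to the boundary of a cylinder, either $t$ is close to an endpoint of $J$ or $r$ is close to $s$. The forward motion in the first case, and the inward motion in the second, lowers $T_1$ at a rate that tends to infinity at the boundary and is infinite on it. This proves (c).

**Claim 3.** $\operatorname{sl}G'(x)>\rho'$ for every $x\notin O'$.

*Proof of Claim 3.* Call one of $F_i,T_i,A_i$ *active* if its value at $x$ is $G_i'(x)$.

Suppose first that $F_i$ is active for some $i$. By (10), $\psi(x)\le1/2$. Hence $x\in Y$, and $A_1-A_2=F_1-F_2$ at $x$ by (5). If $x\in U$, then by (7) the parameter $t(x)$ is in a fast interval, and $T_1-T_2=F_1-F_2$ at $x$. Therefore both $F_1$ and $F_2$ are active. By (3) and (4), $\operatorname{sl}G'(x)\ge\operatorname{sl}F(x)>\rho'$.

Suppose now that neither $F_i$ is active. By (8), if some $T_i$ is active then $x\in U$ and $t(x)<\ell$.

If $r(x)\ge s$, use the inward motion. It lowers each $A_i$ at rate at least $C-\|\nabla P\|_\infty-1>\rho'$, and each active $T_i$ at rate at least $C$. The same motion thus serves for both components, whichever functions are active, and (3) applies.

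If $r(x)<s$, then no $A_i$ is active: use (9) when $\psi(x)\ge0$ and (10) when $\psi(x)<0$. So both $T_i$ are active. Since $x\notin O'$, the parameter $t(x)$ lies in none of the intervals $J$. As $\lambda$ is infinite at the endpoints of $J$, we have $a_i'\le-R$ almost everywhere near $t(x)$. The forward motion therefore lowers both $T_i$ at rate at least $R/2>\rho'$, and (3) applies again.

Claims 2 and 3 prove the proposition. $\square$

**Proof of Theorem 1.4.** Let $\varepsilon_m=2^{-m-2}\varepsilon$. Apply Proposition 3.3, and then Proposition 3.4 repeatedly, with tolerance $\varepsilon_m$ at step $m$. This gives stages $(F^m,G^m,O_m)$ of level $4m$ and open sets $U_m$, for $m\ge1$.

By the estimates in these propositions, $F^m$ converges uniformly and in $W^{1,p}$ to a continuous map $f=(f_1,f_2)$, and $G^m\to f$ uniformly. Moreover $\|f-\varphi\|_\infty<\varepsilon$ and $\|\nabla f-\nabla\varphi\|_p<\varepsilon$. The set $\bigcup_mU_m$ has measure less than $\varepsilon$, and it contains both $\{f\neq\varphi\}$ and $O:=\bigcup_mO_m$.

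On $O_m$ we have $f=G^k=F^k=F^m$ for all $k\ge m$. Thus $f_1$ and $f_2$ are smooth on $O$ and have the same gradient there. It remains to show that $\partial f_i(x)=\emptyset$ for $x\notin O$.

Fix such an $x$ and an integer $m\ge1$. There is an open neighborhood $D$ of $x$ with $|\nabla F_i^m|\ge m$ on $D\cap O_m$. This follows from (b) and (c) if $x$ is on the boundary of $O_m$, and it is trivial otherwise. We then have
$$\operatorname{sl}G_i^k\ge m\quad\text{on }D,\ \text{ for all }k\ge m. \tag{11}$$
On $D\cap O_m$ this holds by the choice of $D$. On $O_{j+1}\setminus O_j$, for $m\le j<k$, it follows from Proposition 3.4(ii). Off $O_k$ it follows from (d).

Suppose that $y\in D$ and $v\in\hat\partial f_i(y)$ with $|v|<\mu<m$. Then $y$ is a strict local minimizer of $f_i+\mu|\cdot-y|$. By uniform convergence, $G_i^k+\mu|\cdot-y|$ has a local minimizer in $D$ for large $k$. At that point $\operatorname{sl}G_i^k\le\mu$, contrary to (11).

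Hence all Fréchet subgradients of $f_i$ on $D$ have norm at least $m$, and so do all elements of $\partial f_i(x)$. Since $m$ is arbitrary, $\partial f_i(x)=\emptyset$.

We conclude that $\partial f_1=\partial f_2$ everywhere. Each $f_i$ is $C^\infty$ near every point at which it has a subgradient, so it is prox-regular. Finally, $O=\operatorname{dom}\partial f_1$ is dense because $f_1$ is continuous. $\square$
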